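# Optimal Teaming under a Deadline: The Sharp Speed–Reliability Trade-off for Coordination with Bounded Rationality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to connect $N$ agents who play a binary coordination game by log-linear learning and must coordinate by a deadline $T$. The rationality $\beta>0$ and the difficulty per agent $\tau\in(1/2,1)$ are fixed, and link weights lie in $[0,1]$. Failure means that, starting from the worst profile, not all agents play the risk-dominant action at time $T$. For large $T$, we show that every network, of any size and total weight, fails with probability at least a constant times
$$\sqrt{\log T}\,\exp\Big(-\frac{\tau}{1-\tau}\sqrt{2\beta\log T}\Big).$$
A layered network with a small, weakly connected core attains this bound up to a constant factor whenever $C\log T\le N\le e^{T/C}$. We then add a deadline to the teaming problem of Wang, Anubi and Vasconcelos, for large $N$ and a connectivity cost between order $1/N$ and order $1$. We determine the price of the deadline outside three transition windows. Their optimal uniform network needs time $N^{\Theta(N)}$. A layered network with no more total weight reaches the same success probability, up to a factor $1-o(1)$, in time $O(\log N)$. Every network with equal weighted degrees fails with probability tending to one under any polynomial deadline.

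## I. Introduction

Agents with bounded rationality make mistakes, and a system designer can suppress those mistakes by connecting the agents to each other. Wang, Anubi and Vasconcelos [1] posed this as a convex optimization problem. The designer maximizes the stationary probability of the risk-dominant equilibrium under log-linear learning (LLL) and pays for the total link weight. They proved that a complete graph with uniform weights is optimal.

A stationary probability is useful only if the team gets close to it in the time available. The links that hold an agent at the right equilibrium also hold it at the wrong one. This paper therefore asks for the best probability of coordination that any team can guarantee at a given time $T$.

We obtain three results, all with fixed rationality, a fixed game and weights in $[0,1]$.

1. We find the optimal failure probability up to constant factors when $T$ is large and $C\log T\le N\le e^{T/C}$ (Theorem 1). The lower bound holds for every $N$. In particular, no topology reaches failure probability $\delta$ in time polynomial in $1/\delta$.
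2. We find what a deadline costs in the objective of [1], for large teams and a connectivity cost between order $1/N$ and order $1$ (Theorem 2). The normalized cost is already $o(1)$ at a deadline $C\log N$. It drops from about $N^{-1}$ to about $N^{-2}$ at an explicit quasi-polynomial deadline, and stays there until the uniform team has had time to learn.
3. We show that large teams with equal weighted degrees fail below that quasi-polynomial deadline (Theorem 3). Regularity helps in the stationary problem, but under such a deadline a good team must be irregular.

### A. Related Literature

The stationary theory of LLL goes back to Blume [2]. The closest work on network design is [1], together with [3], [4], which advocate regular graphs for the stationary objective. These papers do not optimize over a finite horizon.

Ellison [5] showed that global interaction can be slow while local interaction is fast. Slow mixing of LLL on a clique is analyzed in [6]. Montanari and Saberi [7] characterized the convergence time on a given graph as $\beta\to\infty$. Topology-free waiting times are obtained in [8], [9] for adoption by a given fraction of the population, under assumptions on noise and payoffs. The finite-time guarantees in [10] choose $\beta$ according to the desired accuracy. Here $\beta$ cannot be tuned, the target is unanimity as in [1], and the optimization runs over all weighted graphs.

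Our construction uses the idea of a seed that starts a wave, familiar from contagion [11] and spatial coupling [12]. Our lower bound uses a restricted ensemble, a standard device in metastability [13], and tree-graph inequalities [14]. The difficulty is that the graph is arbitrary. It may have hubs, many tiny weights and any number of agents. We handle this by defining droplets through an auxiliary random graph and rooting each droplet at its weakest agent.

### B. Notation

We write $[N]=\{1,\dots,N\}$, $y_+=\max(y,0)$ and $\Lambda(y)=1/(1+e^{-y})$. The all-zeros and all-ones profiles are $\mathbf 0$ and $\mathbf 1$. Positive constants $c,C$ may change from line to line. They depend only on $\beta$ and $\tau$, and in Sections IV and V also on the parameters $\rho_0$ and $\varepsilon$ introduced there.

### C. Organization

Section II sets up the problem and collects preliminary estimates. Section III determines the optimal failure probability. Section IV computes the price of a deadline. Section V treats regular teams and other games, and Section VI concludes.

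## II. Weighted Network Coordination Games

### A. Definitions

A *team* is a symmetric matrix $\mathbf W\in[0,1]^{N\times N}$ with zero diagonal, where $N\ge2$. As in [1], agent $i$ chooses $a_i\in\{0,1\}$ and receives
$$U_i(a)=a_i\sum_j w_{ij}(a_j-\tau).$$
The parameter $\tau$ is $\theta/N$ in the notation of [1]. We fix $\tau\in(1/2,1)$ and put $q=1-\tau$. Both $\mathbf 0$ and $\mathbf 1$ are Nash equilibria, and $\mathbf 0$ is risk dominant.

Fix $\beta>0$ and let
$$J_{ij}=\beta w_{ij},\qquad s_i=\sum_jJ_{ij},\qquad p_i=e^{-\tau s_i}.$$
We call $s_i$ the *strength* of agent $i$. For $B\subseteq[N]$, write
$$s(B)=\sum_{i\in B}s_i,\qquad J(B)=\sum_{\{i,j\}\subseteq B}J_{ij},\qquad J(i,B)=\sum_{j\in B}J_{ij}.$$
A profile is described by its set of *adopters* $X=\{i:a_i=0\}$, or by its set of *deviators* $S=[N]\setminus X$.

### B. Log-linear learning

Each agent revises at the points of an independent Poisson process of rate one, so a unit of time contains $N$ revisions on average. A revising agent plays $1$ with probability $\Lambda(J(i,S)-\tau s_i)$. Equivalently, it plays $0$ with probability $\Lambda(J(i,X)-qs_i)$.

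The resulting chain $A(t)$ is monotone. It is reversible with respect to
$$\mu_{\mathbf W}(a)=\frac{e^{J(S)-\tau s(S)}}{Z_{\mathbf W}}\ \propto\ e^{J(X)-qs(X)},$$
where $Z_{\mathbf W}=1/\mu_{\mathbf W}(\mathbf 0)$. The *success probability* at deadline $T$ is
$$P_{\mathbf W}(T)=\min_a\mathbf P_a\big(A(T)=\mathbf 0\big)=\mathbf P_{\mathbf 1}\big(A(T)=\mathbf 0\big).$$
Put $R_{\mathbf W}(T)=Z_{\mathbf W}P_{\mathbf W}(T)$. The next fact is standard for monotone chains [15].

**Lemma 1.** *Started from $\mathbf 1$, the law of $A(t)$ is pointwise at least $R_{\mathbf W}(t)\mu_{\mathbf W}$. Moreover $R_{\mathbf W}\le1$, and*
$$1-R_{\mathbf W}(t+t')\le\big(1-R_{\mathbf W}(t)\big)\big(1-R_{\mathbf W}(t')\big).$$

*Proof.* By reversibility,
$$\mathbf P_{\mathbf 1}(A(t)=a)/\mu_{\mathbf W}(a)=\mathbf P_a(A(t)=\mathbf 1)/\mu_{\mathbf W}(\mathbf 1),$$
which is smallest at $a=\mathbf 0$. So the law of $A(t)$ is a mixture that gives weight $R_{\mathbf W}(t)$ to $\mu_{\mathbf W}$. Run the chain for a further time $t'$. The remaining part of the mixture is then at $\mathbf 0$ with probability at least $P_{\mathbf W}(t')$. ∎

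### C. Optimization problem

Given a connectivity cost $\rho>0$, the *teaming problem with deadline $T$* is to minimize
$$f_T(\mathbf W)=\frac1{P_{\mathbf W}(T)}+\frac\rho2\,\mathbf 1^{\mathsf T}\mathbf W\mathbf 1 .$$
The objective of [1] is $f_\infty(\mathbf W)=Z_{\mathbf W}+\frac\rho2\mathbf 1^{\mathsf T}\mathbf W\mathbf 1$, and $f_T\ge f_\infty$ by Lemma 1. The problem in [1] also requires a connected graph. Our impossibility results hold without that constraint, and all the teams we construct satisfy it.

### D. Preliminary estimates

For nonempty $B\subseteq[N]$, let
$$\mathcal C(B)=\sum_{G\text{ connected on }B}\ \prod_{e\in G}(e^{J_e}-1),\qquad \mathcal T(B)=\sum_{G\text{ tree on }B}\ \prod_{e\in G}J_e .$$
Both equal $1$ for a singleton. Expanding the product shows that $e^{J(B)}$ is the sum, over partitions of $B$, of the product of $\mathcal C$ over the blocks.

Let $\omega$ be the random graph on $[N]$ that contains each edge $e$ independently with probability $1-e^{-J_e}$. Write $\omega[B]$ for its restriction to $B$. Then
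$$\mathcal C(B)=e^{J(B)}\,\mathbf P(\omega[B]\text{ is connected})\le e^{J(B)}\mathcal T(B).\tag{1}$$

**Lemma 2.** *Let $\kappa>0$, $t\ge\max(1,1/\kappa)$, and $r_i\ge s_i$ for all $i$. For every agent $v$ and every $m\ge1$,*
$$\sum_B\mathcal T(B)\prod_{i\in B}e^{-\kappa r_i}\le\big(e\,t\,e^{-\kappa t}\big)^m,$$
*where $B$ ranges over the $m$-element sets that contain $v$ and on which $r_i\ge t$.*

*Proof.* Discard the agents with $r_i<t$. Put $y=e^{\kappa t}/(et)$. Give vertex $i$ weight $ye^{-\kappa r_i}$ and edge $ij$ weight $J_{ij}$. Let $G_d(v)$ be the total weight of the trees rooted at $v$ of height less than $d$, so that $G_0=0$. If $G_d\le1/t$ everywhere, then
$$G_{d+1}(v)\le ye^{-\kappa r_v}\prod_j\big(1+J_{vj}G_d(j)\big)\le ye^{-(\kappa-1/t)r_v}\le 1/t .$$
Hence $y^m$ times the sum in the statement is at most $1$. ∎

The next lemma gains a factor $1/k$ per vertex over (1). This gain is what makes Theorem 1 sharp up to constants.

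**Lemma 3.** *If $1\le|B|\le k$, then $\mathcal C(B)\le(Ce^{\beta k/2}/k)^{|B|}\,\mathcal T(B)$.*

*Proof.* The case $|B|=1$ is immediate, so let $m=|B|\ge2$.

We first show that a connected simple graph with degrees $d_1,\dots,d_m$ has at least $8^{-m}\prod d_i$ spanning trees. Sharper estimates of this type appear in [16]. Let each vertex point to a neighbor, in one of $\prod d_i$ ways. Delete one arc from each directed cycle, which leaves a rooted spanning forest, and extend the forest to a spanning tree. The pointers are determined by the tree, the forest, and the root and its deleted target in each forest component. Given the tree, there are at most $2^m$ forests. A component of size $n$ contributes at most $n^2\le4^n$ further choices. This proves the claim.

Apply the claim to $\omega[B]$, using $d_i\ge(1+d_i)/2$ for a connected graph. Increasing functions of independent edges are positively correlated, so
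$$\mathcal T(B)\ge\mathbf E[\#\text{ spanning trees of }\omega[B]]\ge16^{-m}\,\mathbf P(\omega[B]\text{ is connected})\prod_{i\in B}(1+\mathbf Ed_i).$$
Put $h_i=J(i,B)\le\beta k$. Then $\mathbf Ed_i\ge ch_i$ and $J(B)=\sum h_i/2$. By the identity in (1),
$$\mathcal C(B)\le\mathcal T(B)\prod_{i\in B}\frac{16\,e^{h_i/2}}{1+ch_i}.$$
The function $e^{h/2}/(1+ch)$ is log-convex. Checking the endpoints shows that it is at most $Ce^{\beta k/2}/k$ on $[0,\beta k]$. ∎

**Lemma 4.** *Let $\mathcal R=\log Z_{\mathbf W}-\sum_i\log(1+p_i)$. Every team satisfies*
$$\mathcal R\ge\sum_{i<j}\frac{J_{ij}p_ip_j}{(1+p_i)(1+p_j)}\ge0.$$
*If all strengths exceed a sufficiently large constant, then*
$$\mathcal R\le\sum_{i<j}p_ip_j(e^{J_{ij}}-1)+C\sum_is_i^3p_i^3\le C\sum_is_ip_i^2 .$$

*Proof.* We have $e^{\mathcal R}=\mathbf Ee^{J(S)}$, where $S$ contains each $i$ independently with probability $p_i/(1+p_i)$. Jensen's inequality gives the lower bound.

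For the upper bound, the partition expansion gives
$$Z_{\mathbf W}\le\prod_{B\neq\emptyset}\big(1+e^{-\tau s(B)}\mathcal C(B)\big).$$
Singletons and pairs give the explicit terms. For $m=|B|\ge3$, root $B$ at an agent $v$ of least strength. Apply (1) and Lemma 2 with $r_i=s_i$ and $t=s_v$.

Let $\kappa=\tau-1/2$. For $m\le6\tau/\kappa$, the factor $e^{J(B)}$ is bounded, so the contribution is at most $C(es_vp_v)^m\le Cs_v^3p_v^3$. For larger $m$, use $J(B)\le s(B)/2$. The contribution is at most $(es_ve^{-\kappa s_v})^m\le e^{-\kappa s_vm/2}$, and these terms sum to at most $Cp_v^3$.

The last inequality in the statement follows from $e^{J_{ij}}-1\le CJ_{ij}$ and $2p_ip_j\le p_i^2+p_j^2$. ∎

## III. Main Results

Define
$$\Psi(T)=\sqrt{\log T}\,\exp\Big(-\frac\tau q\sqrt{2\beta\log T}\Big).$$

**Theorem 1.** *Fix $\beta>0$ and $\tau\in(1/2,1)$. There are constants $c,C,T_0$ such that the following hold for all $T\ge T_0$.*

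*(a) Every team, of any size, satisfies $1-P_{\mathbf W}(T)\ge c\,\Psi(T)$.*

*(b) If $C\log T\le N\le e^{T/C}$, some connected team of $N$ agents satisfies $1-P_{\mathbf W}(T)\le C\,\Psi(T)$.*

The formula has a simple interpretation. An agent of strength $\sigma$ deviates from $\mathbf 0$ with probability about $e^{-\tau\sigma}$. Leaving $\mathbf 1$ requires about $q\sigma/\beta$ such agents to switch against their incentives, which takes time about $e^{q^2\sigma^2/(2\beta)}$. We show that no topology does better than this. We also show that only $O(\sigma)$ agents need to be this weak.

### A. A speed limit for every team

**Proposition 1.** *There is a constant $k_0$ with the following property. For any team and any integer $k$ with $k_0\le k\le N$, put $\sigma=\beta k/q$ and*
$$D_1=\sum_i(\sigma-s_i)_+,\qquad D_2=\sum_ie^{-qk(s_i-\sigma)_+/4}.$$
*Then, for all $T\ge0$,*
$$R_{\mathbf W}(T)\le(1+TD_2)\exp\big(-\beta k^2/2+Ck+D_1\big).$$

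*Proof.* **Step 1: a restricted ensemble.** Let $\nu$ be the law of an independent pair $(X,\omega)$, with $X\sim\mu_{\mathbf W}$, conditioned on all components of $\omega[X]$ having fewer than $k$ vertices.

For a graph $G$ on $X$,
$$e^{J(X)}\mathbf P(\omega[X]=G)=\prod_{e\in G}(e^{J_e}-1).$$
So under $\nu$, the family of components has probability proportional to the product of the weights $z(B)=e^{-qs(B)}\mathcal C(B)$. Deleting prescribed components is an injection on the admissible families. Therefore
$$\nu(B_1,\dots,B_l\text{ are components})\le z(B_1)\cdots z(B_l).\tag{2}$$

Let $r_i=\max(s_i,\sigma)$. For a sufficiently large constant $C_0$, set
$$\hat z(B)=(C_0/k)^{|B|}\,\mathcal T(B)\prod_{i\in B}e^{-qr_i/2}.$$
Since $\beta k=q\sigma$,
$$e^{\beta k/2-qs_i}\le e^{-qr_i/2}\,e^{(\sigma-s_i)_+}.\tag{3}$$
By Lemma 3, any family of disjoint sets of size less than $k$ therefore satisfies $\prod z(B)\le e^{D_1}\prod\hat z(B)$.

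For $t\ge\sigma$ and large $k$, we have $t/k\le(\beta/q)e^{q(t-\sigma)/4}$. Lemma 2 with $\kappa=q/2$ then gives
$$\sum_{\substack{B\ni v,\ |B|=m\\ r_i\ge t\text{ on }B}}\hat z(B)\le\big(\vartheta e^{-q(t-\sigma)/4}\big)^m,\qquad\vartheta=Ce^{-\beta k/2}\le\tfrac14 .\tag{4}$$

**Step 2: the ensemble has few adopters.** Fix a set $Q$ of $k$ agents. If $Q\subseteq X$, the components meeting $Q$ have total size at least $k$. By (2), and by (4) with $t=\sigma$,
$$\nu(Q\subseteq X)\le e^{D_1}(2\vartheta)^k\prod_{B\cap Q\ne\emptyset}\Big(1+\frac{\hat z(B)}{(2\vartheta)^{|B|}}\Big)\le e^{D_1}(2e\vartheta)^k.\tag{5}$$

**Step 3: the ensemble is left slowly.** Draw $(X,\omega)$ from $\nu$, freeze $\omega$, and run LLL. Suppress every jump that would create a component of size at least $k$. By reversibility, $\nu$ is stationary for this restricted chain. Let $F$ be its mean rate of suppressed jumps. The restricted and unrestricted chains can be coupled to agree until time $T$, except with probability at most $TF$.

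An agent $i\notin X$ adopts at rate at most $e^{J(i,X)-qs_i}$. Given $X$ and $\omega[X]$, the edges at $i$ have their original independent law. So each component $B$ is attached to $i$ independently with probability $1-e^{-J(i,B)}$. Multiplying by the rate, summing over the attached family and using (2),
$$F\le\sum_ie^{-qs_i}\sum_{\mathcal F}\prod_{B\in\mathcal F}z(B)\big(e^{J(i,B)}-1\big).$$
Here $\mathcal F$ ranges over families of disjoint subsets of $[N]\setminus\{i\}$, each of size less than $k$, with total size at least $k-1$.

Now use $e^{J(i,B)}-1\le e^{\beta|B|}J(i,B)$, Lemma 3 and (3). For $i\in B'$, summing $\prod_BJ(i,B)\mathcal T(B)$ over the partitions of $B'\setminus\{i\}$ gives exactly $\mathcal T(B')$. If $C_0$ is large enough, it follows that
$$F\le e^{D_1}\sum_{|B'|\ge k}|B'|\,\hat z(B').$$
Root each $B'$ at an agent $v$ that minimizes $r_v$, and apply (4) with $t=r_v$. This gives
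$$F\le e^{D_1}\sum_v\sum_{m\ge k}m\,\vartheta^me^{-qm(r_v-\sigma)/4}\le2e^{D_1}D_2(2\vartheta)^k.\tag{6}$$

**Step 4: conclusion.** In the spins $1-2a_i$, the measure $\mu_{\mathbf W}$ is a ferromagnetic Ising model with nonnegative fields $(2\tau-1)s_i/4$. By Griffiths' first inequality, every product of spins has nonnegative mean [17]. Expanding the indicator of $Q\subseteq X$ in spins gives $\mu_{\mathbf W}(Q\subseteq X)\ge2^{-k}$. By Lemma 1, monotonicity and Step 3,
$$2^{-k}R_{\mathbf W}(T)\le\mathbf P_{\mathbf 1}\big(Q\subseteq X(T)\big)\le\nu(Q\subseteq X)+TF .$$
Substituting (5) and (6) completes the proof. ∎

### B. A layered team

**Proposition 2.** *There are constants $\sigma_*$ and $C_1$ with the following property. Let $\sigma_*\le\sigma<\infty$ and $N\ge C_1\sigma^2$. Let $b=\infty$, or let $b\ge\sigma$ be finite with $Ne^{-\tau b}\le b^2$. Then there is a connected team of $N$ agents, with all strengths in $[\sigma,b]$, such that:*

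*(i) $\sum_{i:\,s_i<b}p_i\le C\sigma e^{-\tau\sigma}$;*

*(ii) if $\sigma=b$, then $\sum_{i<j}J_{ij}^2\le Cb^2\log N$;*

*(iii) $R_{\mathbf W}(T)\ge1-e^{-3\sigma}$ for all $T\ge C\log N+\exp\big(q^2\sigma^2/(2\beta)+C\sigma\big)$.*

*Proof.* **Construction.** Since $q<1/2$, we can fix $\zeta>0$ such that
$$\alpha:=\tfrac12(1+4\zeta)^{-2}>\max(q,1/4).$$
Partition the agents into layers $V_0,\dots,V_L$ whose sizes satisfy
$$n_0=\lceil\sigma/(2\beta)\rceil,\qquad1+\zeta\le n_{\ell+1}/n_\ell\le1+4\zeta .$$
Such sizes exist. For $y\in[1+2\zeta,1+3\zeta]$, the ranges of $n_0(1+y+\dots+y^L)$ overlap for consecutive large $L$. Choose $L$ and $y$ so that this sum is $N$, and round the partial sums down. Note that $L\le C\log N$ and $n_L\ge cN$.

Every agent of $V_\ell$ will have strength
$$\sigma_\ell=\min\big(b,\ \sigma\sqrt{n_\ell/n_0}\big)\le2\beta\sqrt{n_0n_\ell}.$$
The links are assigned as follows.

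- The *core* $V_0$ is a clique with $J_{ij}=\beta$. Each core agent spreads its remaining strength, which lies in $(\sigma/2,\sigma/2+\beta]$, evenly over $V_1$.
- For $1\le\ell<L$, each agent of $V_\ell$ spreads $\sigma_\ell/2$ evenly over $V_{\ell+1}$.
- Each agent outside the core spreads whatever strength remains evenly over the other agents of its own layer.

For $\ell\ge1$, an agent of $V_\ell$ receives between $\alpha\sigma_\ell$ and $\sigma_\ell/2$ from $V_{\ell-1}$. Its remainder therefore lies in $[0,\sigma_\ell/4]$ if $\ell<L$, and in $[\sigma_L/2,\sigma_L]$ if $\ell=L$. The bound on $\sigma_\ell$, together with $n_L\ge16n_0$, shows that every $J_{ij}\le\beta$. Neighbors' strengths differ by a factor of at most $2$.

Put $x_\ell=\sqrt{n_\ell/n_0}\ge(1+\zeta)^{\ell/2}$. The sum in (i) is at most $n_0\sum_\ell x_\ell^2e^{-\tau\sigma x_\ell}\le C\sigma e^{-\tau\sigma}$. If $\sigma=b$, each link at $V_\ell$ has $J_{ij}\le Cb/n_\ell$. So each layer contributes at most $Cb^2$ to the sum in (ii). It remains to prove (iii).

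**Two propagation rules.** Fix $\eta>0$ such that $\kappa:=\alpha(1-3\eta)-q>0$. A layer is *clean* if at most a fraction $\eta$ of it deviates, and *fair* if at most a fraction $2\eta$ does.

The *supporters* of a layer are its adjacent layers. In addition, $V_0$ and $V_L$ each support themselves. Every agent has at least a fraction $\alpha$ of its strength in each supporter of its layer. A layer is *backed* if one of its supporters is fair. An agent in a backed layer satisfies
$$J(i,S)\le(\tau-\kappa)s_i .\tag{7}$$
On revising, it therefore deviates with probability at most $e^{-\kappa\sigma}\le\eta/8$.

Give each revision an independent uniform mark in $[0,1]$. The agent deviates when the mark is below its logit probability of playing $1$. Extend the marked clocks to negative times, and put $u=\log(8/\eta)$. An agent is *flagged* at time $t$ if it has not revised in $(t-u,t]$, or if its last mark is below $\eta/8$. A layer is *typical* if at most a fraction $\eta$ of it is flagged.

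Flags of different agents are independent. The probability that an agent is flagged at some point of a given interval of length $\eta/8$ is at most $\eta/4+\eta/8+\eta/8$. These terms cover a long gap between revisions, a low last mark, and a revision inside the interval. By the Chernoff bound, for every interval $I$,
$$\mathbf P(V_\ell\text{ is not typical at some time in }I)\le C(1+|I|)e^{-\eta n_\ell/6}.\tag{8}$$

Two deterministic rules follow.

- **Spreading.** A layer that is backed throughout $[t-u,t]$ and typical at $t$ is clean at $t$. Indeed, its unflagged agents are adopters.
- **Holding.** Consider $V_0$, or $V_L$, or a pair of adjacent layers. If these layers are clean at time $t'$ and typical throughout $[t',t'']$, they are fair throughout $[t',t'']$. Indeed, they are backed up to the first violation. At that moment each of their deviators either deviated at $t'$ or is flagged, so there is no violation.

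**Phase 1: the core switches.** In a unit of time, every core agent revises exactly once with probability $e^{-n_0}$. If $m$ of them have already revised and adopted, the next one adopts with probability at least $\frac12e^{-(q\sigma-\beta m)_+}$. So, from any profile, the whole core is adopting one time unit later with probability at least
$$\pi_0=\exp\big(-q^2\sigma^2/(2\beta)-C\sigma\big).$$
With probability at least $1-e^{-\sigma}$, this happens at some integer time up to $t_0=\lceil\sigma/\pi_0\rceil$.

**Phase 2: an outward wave.** Restart the clock at the first such time. Suppose each $V_\ell$ is typical on $[\ell u,(\ell+2)u]$. By (8), this has probability at least $1-e^{-c\sigma}$. We claim that $V_\ell$ is fair on $[\ell u,(\ell+1)u]$ and clean at $(\ell+1)u$.

For $V_0$, apply holding and then spreading. Suppose the claim holds for $V_\ell$. Spreading makes $V_{\ell+1}$ clean at $(\ell+1)u$. Holding keeps the pair fair until $(\ell+2)u$. Spreading then makes $V_{\ell+1}$ clean at that time. By induction, $V_L$ is clean at time $(L+1)u$.

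**Phase 3: equilibration.** Restart again, from any profile in which $V_L$ is clean. Put $t_1=Lu+2\log N+\sigma$, and fix $t\in[Lu,t_0+t_1]$ and a layer $V_\ell$.

Suppose $V_L$ is typical on $[0,t_0+t_1]$, and each $V_j$ with $\ell<j<L$ is typical on $[t-ju,t]$. Holding keeps $V_L$ fair. By spreading and downward induction, each such $V_j$ is fair on $[t-ju,t]$. Hence $V_\ell$ is backed at $t$.

By (8), the expected number $U(t)$ of agents in unbacked layers satisfies
$$U(t)\le CN(t_0+t_1)e^{-cN}+C\sum_jn_j^2e^{-\eta n_j/6}\le e^{-c\sigma}.$$
Here we used $t_0\le e^{C\sigma^2}$ and $N\ge C_1\sigma^2$.

Let $m_i(t)=\mathbf P(A_i(t)=1)$, so that $m_i'=-m_i+\mathbf E\,\Lambda(J(i,S)-\tau s_i)$. When (7) holds, the inequality $e^h\le1+he^h$ gives
$$\Lambda(J(i,S)-\tau s_i)\le p_i+e^{-\kappa s_i}J(i,S).$$
Since neighbors have comparable strengths, $\sum_ie^{-\kappa s_i}J_{ij}\le e^{-\kappa s_j/4}\le1/2$. The Lipschitz function $x(t)=\sum_i(m_i(t)-p_i)_+$ therefore satisfies, for almost every $t\in[Lu,t_0+t_1]$,
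$$x'(t)\le-\tfrac12x(t)+\sum_jp_je^{-\kappa s_j/4}+U(t).$$
By (i) and the assumption on $b$, the middle sum is at most $e^{-c\sigma}$. The same holds for $\sum_jp_j^2$. Since $x\le N$, we obtain $x(t)\le e^{-c\sigma}$ for $t\in[t_1,t_0+t_1]$.

Harris's theorem [18] states that a monotone continuous-time chain on a finite partially ordered set preserves positive correlations if it jumps only between comparable states. Our chain starts from a point mass, so
$$\mathbf P(A(t)=\mathbf 0)\ge\prod_i(1-m_i(t))\ge(1-2x(t))\prod_i(1-p_i).$$
Lemma 4 gives $Z_{\mathbf W}\ge\prod(1+p_i)$. Hence $Z_{\mathbf W}\mathbf P(A(t)=\mathbf 0)\ge1-e^{-c\sigma}$ for all $t\in[t_1,t_0+t_1]$.

Combining the three phases gives $R_{\mathbf W}(t_0+(L+1)u+t_1)\ge1-e^{-c\sigma}$. By Lemma 1, multiplying this time by a constant reduces the error to $e^{-3\sigma}$. The same lemma shows that $R_{\mathbf W}$ is nondecreasing, which proves (iii). ∎

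### C. Proof of Theorem 1

*(a)* For a large integer constant $K$, put
$$k=\big\lceil\sqrt{2\log T/\beta}\,\big\rceil+K,\qquad\sigma=\beta k/q,\qquad\delta=ke^{-\tau\sigma}.\tag{9}$$
Then $\beta k^2/2\ge\log T+\beta Kk/2$. For fixed $K$, the number $\delta$ is within constant factors of $\Psi(T)$.

Suppose $1-P_{\mathbf W}(T)\le\delta/2$. Then $\sum_ip_i\le Z_{\mathbf W}-1\le\delta$, which says that
$$\sum_ie^{\tau(\sigma-s_i)}\le k.$$
For large $k$, this implies $D_1\le k/\tau$ and $D_2\le k$. It also implies $\beta N\ge s_i\ge\sigma-\tau^{-1}\log k\ge\beta k$, so $k\le N$.

Proposition 1 gives $R_{\mathbf W}(T)\le e^{(C-\beta K/2)k}$, with $C$ independent of $K$. For large $K$ this is at most $1/4$. That contradicts $R_{\mathbf W}(T)\ge P_{\mathbf W}(T)\ge1/2$.

*(b)* With $C$ as in Proposition 2(iii), define $\sigma>0$ by
$$q^2\sigma^2/(2\beta)+C\sigma=\log(T/2).\tag{10}$$
Then $\sigma=\sqrt{2\beta\log T}/q-O(1)$, so $\sigma e^{-\tau\sigma}\le C\Psi(T)$. The assumed range of $N$ lets us apply Proposition 2 with $b=\infty$ at deadline $T$. By Lemma 4 and (i), $\log Z_{\mathbf W}\le C\sigma e^{-\tau\sigma}$. Therefore
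$$1-P_{\mathbf W}(T)\le e^{-3\sigma}+\log Z_{\mathbf W}\le C\Psi(T).\qquad∎$$

## IV. Optimal Asymptotic Cost–Deadline Trade-off

Fix $\rho_0\ge1$ and assume
$$1/(\rho_0N)\le\rho\le\rho_0.$$
This range includes a fixed connectivity cost. It also includes $\rho$ of order $1/N$, the scale at which the optimal success probability is of constant order.

Let $\mathbf W^\star$ be the uniform complete team that minimizes $f_\infty$ [1, Theorem 1]. Write $f^\star=f_\infty(\mathbf W^\star)$ and $Z^\star=Z_{\mathbf W^\star}$. The *price of the deadline* is
$$\Delta(T)=\frac{\inf_{\mathbf W}f_T(\mathbf W)-f^\star}{Z^\star}.$$
With this normalization, losing a small fraction $\delta$ of the optimal success probability at equal total weight costs about $\delta$. Define
$$T_1=\exp\Big(\frac{q^2}{2\beta\tau^2}\log^2N\Big),\qquad T_2=\exp\Big(\frac{q^2}{2\tau}N\log N\Big).$$

**Theorem 2.** *Fix $\beta>0$, $\tau\in(1/2,1)$, $\rho_0\ge1$ and $\varepsilon\in(0,1)$. For all sufficiently large $N$ and all $\rho\in[1/(\rho_0N),\rho_0]$, the following hold.*

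*(a) If $T\le(1-\varepsilon)\log N$, every team has $P_{\mathbf W}(T)\le\exp(-N^\varepsilon)$.*

*(b) If $C\log N\le T\le T_1^{1-\varepsilon}$, then $c\,\Psi(T)\le\Delta(T)\le C\,\Psi(T)$.*

*(c) If $T_1^{1+\varepsilon}\le T\le T_2^{1-\varepsilon}$, then $N^{-2}/\log N\le\Delta(T)\le CN^{-2}\log^6N$.*

*(d) If $T\ge T_2^{1+\varepsilon}$, then $\Delta(T)\le\exp(-T_2^{\varepsilon/2})$.*

*The upper bounds in (b) and (c) also bound $1/(Z^\star P_{\mathbf W}(T))-1$ for a connected team $\mathbf W$ with no more total weight than $\mathbf W^\star$. The bound in (d) is attained by $\mathbf W^\star$, whereas $P_{\mathbf W^\star}(T)\le T\,T_2^{-1+o(1)}$ for every $T$.*

The lower bounds require us to describe the teams that are nearly optimal for the stationary problem.

### A. Stability of the stationary optimum

Let $b$ be the common strength in $\mathbf W^\star$, and put $p=e^{-\tau b}$ and $\lambda=Np$.

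By Lemma 4, the uniform team of strength $b_0=\tau^{-1}\log N$ has $Z\le3$. Comparing with it gives $f^\star\le N^2$ and $b\le b_0+6\beta\rho_0$. Also $(1+p)^N\le Z^\star\le N^2$. Together with Lemma 4, these bounds give
$$c\le\lambda\le4\log N,\qquad b=(1+o(1))\frac{\log N}\tau,\qquad0\le\log Z^\star-N\log(1+p)\le CNbp^2 .\tag{11}$$
In particular, the optimal weight lies strictly between $0$ and $1$.

**Proposition 3.** *For any team, let $g=(f_\infty(\mathbf W)-f^\star)/Z^\star$ and $\psi(y)=e^y-1-y$. For large $N$:*

*(i) $\psi\big(\log(Z_{\mathbf W}/Z^\star)\big)\le g$;*

*(ii) $\sum_{i:\,s_i\le b-2}p_i\le Cg+CN^{-1}\log^4N$;*

*(iii) $\sum_{i<j}(J_{ij}-J^\star_{ij})^2\le CN^2\sqrt{\log N}\;g$.*

*Proof.* Let $Y(S)$ be the value of $J(S)-\tau s(S)$ under $\mathbf W$ minus its value under $\mathbf W^\star$. Let $\mathbf E^\star$ denote expectation under $\mu_{\mathbf W^\star}$, so that $Z_{\mathbf W}/Z^\star=\mathbf E^\star e^Y$.

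By symmetry, $\mathbf E^\star Y$ is a multiple of $\sum_i(s_i-b)$. The first-order condition along uniform teams identifies the multiple:
$$\mathbf E^\star Y=-\gamma\sum_i(s_i-b),\qquad\gamma=\rho/(2\beta Z^\star).$$
Consequently,
$$g=\mathbf E^\star\psi(Y)=\psi\big(\log(Z_{\mathbf W}/Z^\star)\big)+H(\mathbf W),\tag{12}$$
where
$$H(\mathbf W)=\log(Z_{\mathbf W}/Z^\star)+\gamma\sum_i(s_i-b).$$
Jensen's inequality gives $H\ge0$. Hence (i) holds and $H(\mathbf W)\le g$.

For (ii), consider the convex function
$$\chi(x)=\log(1+e^{-\tau x})-\log(1+p)+\gamma(x-b),$$
and put $r=Cbp^2$. Apply $H\ge0$ and Lemma 4 to the uniform team of strength $x$. This shows that $\chi(x)\ge-r$ for $b-1\le x\le\beta(N-1)$.

Since $\chi(b)=0$, convexity gives $\chi'(b-1)\le r$. For $0\le x\le b-1$, Taylor's formula then gives
$$\chi(x)\ge-rb+\int_x^{b-1}(y-x)\chi''(y)\,dy .$$
Because $\chi''(y)\ge\tau^2e^{-\tau y}/4$, the integral is at least $ce^{-\tau x}$ when $x\le b-2$. By Lemma 4 and (11),
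$$g\ge H(\mathbf W)\ge\sum_i\chi(s_i)-Nr\ge c\sum_{i:\,s_i\le b-2}p_i-2Nrb .$$
Since $Nrb\le CN^{-1}\log^4N$, this proves (ii).

For (iii), note that for distinct $i,j\in S$,
$$J_{ij}-J^\star_{ij}=Y(S)-Y(S\setminus i)-Y(S\setminus j)+Y(S\setminus\{i,j\}).$$
The left side has absolute value at most $\beta$, and $\psi(y)\ge c\min(y^2,1)$. So its square is at most $C$ times the sum of $\psi(Y)$ over these four sets.

Average over a uniform set $S$ of size $m=\lfloor\lambda\rfloor+2$ and a uniform pair in $S$. This gives
$$\binom N2^{-1}\sum_{i<j}(J_{ij}-J_{ij}^\star)^2\le C\sum_{l=m-2}^m\mathbf E^\star\big[\psi(Y)\,\big|\,|S|=l\big].$$
For these three values of $l$, (11) and Stirling's formula give
$$\mu_{\mathbf W^\star}(|S|=l)\ge\binom Nl\frac{p^l}{Z^\star}\ge(1-o(1))\frac{e^{-\lambda}\lambda^l}{l!}\ge\frac c{\sqrt{\log N}}.$$
Now apply the first identity in (12). ∎

**Lemma 5.** *Uniformly over teams with $\sum_{i<j}(J_{ij}-J^\star_{ij})^2\le1$, we have $P_{\mathbf W}(T)\le T\,T_2^{-1+o(1)}$.*

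*Proof.* To go from $\mathbf 1$ to $\mathbf 0$, the chain must jump out of a profile with exactly $m=\lceil qN\rceil$ adopters. By reversibility, $\mathbf P_{\mathbf 1}(X(t)=X)\le e^{J(X)-qs(X)}$. The total jump rate is at most $N$, so
$$P_{\mathbf W}(T)\le TN2^N\max_{|X|=m}e^{J(X)-qs(X)}.$$
For $\mathbf W^\star$, the exponent is $-(1+o(1))q^2bN/2$. Passing to $\mathbf W$ changes it by at most $\sum_{i<j}|J_{ij}-J^\star_{ij}|\le N$. The claim follows from (11). ∎

### B. Proof of Theorem 2

*(a)* Starting from $\mathbf 1$, every agent must revise. Hence $P_{\mathbf W}(T)\le(1-e^{-T})^N\le\exp(-N^\varepsilon)$.

*(b), upper bound.* Choose $\sigma$ by (10). Then $\sigma\le b$, and by (11) Proposition 2 applies. All strengths are at most $b$, so the total weight is at most that of $\mathbf W^\star$. Lemma 4 and Proposition 2(i) give
$$\log(Z_{\mathbf W}/Z^\star)\le C\sigma e^{-\tau\sigma}+CNbp^2\le C\Psi(T).$$
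The last step uses $\Psi(T)\ge N^{-1+\varepsilon/2}$, which holds in this range. Therefore
$$\Delta(T)\le\frac{Z_{\mathbf W}}{Z^\star R_{\mathbf W}(T)}-1\le C\Psi(T).$$

*(b), lower bound.* Choose $k,\sigma,\delta$ by (9). For large $N$, we have $\sigma\le(1-\varepsilon/4)b$ and $N^{-1+\varepsilon/5}\le\delta=o(1)$.

Suppose $f_T(\mathbf W)-f^\star\le\delta Z^\star$. Then $g\le\delta$. Proposition 3 gives $Z_{\mathbf W}\ge Z^\star/2$ and
$$\sum_{i:\,s_i\le b-2}e^{\tau(\sigma-s_i)}\le Ck,$$
with $C$ independent of $K$. Hence $D_1\le Ck$ and
$$D_2\le Ck+Ne^{-qk(b-2-\sigma)/4}\le Ck+1.$$
For large $K$, Proposition 1 gives $R_{\mathbf W}(T)\le1/4$. But then
$$f_T(\mathbf W)-f^\star\ge f_T(\mathbf W)-f_\infty(\mathbf W)\ge3Z_{\mathbf W}\ge\tfrac32Z^\star,$$
which is a contradiction.

*(c), upper bound.* Apply Proposition 2 with $\sigma=b$. The time it requires is at most $T_1^{1+\varepsilon}$, and $e^{-3b}\le N^{-2}$. Both this team and $\mathbf W^\star$ have all strengths equal to $b$.

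Apply the first upper bound of Lemma 4 to $\mathbf W$, and its lower bound to $\mathbf W^\star$. The terms linear in $J$ cancel up to an error $Nbp^3$. By Proposition 2(ii) and (11),
$$\log(Z_{\mathbf W}/Z^\star)\le Cp^2\sum_{i<j}J_{ij}^2+CNb^3p^3\le CN^{-2}\log^6N .$$
Conclude as in (b).

*(c), lower bound.* Suppose $f_T(\mathbf W)-f^\star<Z^\star N^{-2}/\log N$. By Proposition 3(iii), Lemma 5 applies. It gives $f_T(\mathbf W)\ge T_2^{\varepsilon/2}$, which contradicts $f_T(\mathbf W)\le2f^\star\le2N^2$.

*(d)* Apply the argument of Phase 1 to the whole uniform team:
$$R_{\mathbf W^\star}(1)\ge P_{\mathbf W^\star}(1)\ge(2e)^{-N}\exp\Big(-\sum_{m\ge0}\Big(qb-\frac{bm}{N-1}\Big)_+\Big)=T_2^{-1-o(1)}.$$
By Lemma 1, $1-R_{\mathbf W^\star}(T)\le\exp(-\lfloor T\rfloor T_2^{-1-o(1)})$. Since $\Delta(T)\le1/R_{\mathbf W^\star}(T)-1$, this proves (d).

The final assertion of the theorem is Lemma 5 applied to $\mathbf W^\star$. ∎

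### C. Illustrative Example

Take $\tau=2/3$, $\beta=2$ and $\rho=1/N$. Then
$$\Psi(T)=\sqrt{\log T}\,e^{-4\sqrt{\log T}},\qquad T_1=e^{(\log N)^2/16},\qquad T_2=N^{N/12}.$$
The uniform team needs time $N^{(1+o(1))N/12}$ to approach its stationary success probability. A layered team with no more total weight reaches that probability, up to a factor $1-o(1)$, after $O(N\log N)$ revisions on average. Its core has only $O(\sqrt{\log\log N})$ agents.

## V. Extensions

### A. Regular teams

Call a team *regular* if all its agents have the same strength. This includes every regular graph with equal link weights and every vertex-transitive weighted graph.

**Theorem 3.** *Fix $\beta>0$, $\tau\in(1/2,1)$ and $\varepsilon\in(0,1)$. For large $N$ and $T\le T_1^{1-\varepsilon}$, every regular team, of any total weight, satisfies*
$$P_{\mathbf W}(T)\le\exp(-c\log^2N).$$

*Proof.* Let $x$ be the common strength, and put $x_0=(1-\varepsilon/4)\tau^{-1}\log N$. If $x\le x_0$, Lemmas 1 and 4 give
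$$P_{\mathbf W}(T)\le(1+e^{-\tau x})^{-N}\le\exp(-N^{\varepsilon/4}/2).$$
If $x>x_0$, apply Proposition 1 with $k=\lfloor qx_0/\beta\rfloor$. Then $D_1=0$ and $D_2\le N$, so
$$P_{\mathbf W}(T)\le T_1^{\,1-\varepsilon-(1-\varepsilon/4)^2+o(1)}\le T_1^{-\varepsilon/3}.\qquad∎$$

By contrast, Theorem 1(b) gives an irregular team whose success probability tends to one at a deadline $C\log N$.

### B. Other coordination games

Consider any symmetric $2\times2$ coordination game with two strict equilibria, one of which is strictly risk dominant. Label the risk-dominant action $0$. The payoff difference between actions $1$ and $0$ is then $\Gamma(a_j-\tau)$, for some $\Gamma>0$ and $\tau\in(1/2,1)$.

LLL depends only on this difference. All three theorems therefore hold with $\beta$ replaced by $\beta\Gamma$. This covers the case $0<\theta<N/2$ of [1], with $\theta/N$ fixed.

## VI. Conclusions

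At fixed rationality and with bounded link weights, the least probability of failing to coordinate at a large deadline $T$ is of order $\Psi(T)$, for teams with $C\log T\le N\le e^{T/C}$. No team of any size does better. The optimal design has a small core that is weak enough to switch in time, and layers that carry the switch to everyone else. In the regime of Theorem 2, such a design uses no more weight than the stationary optimum and loses only a vanishing fraction of its success probability.

Several questions remain open. We have not resolved the windows around $\log N$, $T_1$ and $T_2$, nor the logarithmic factors in Theorem 2(c). The layered teams use many links of small weight, and we have not treated prescribed sparsity patterns. Finally, the results concern unanimous coordination. Requiring only most agents to coordinate is a different design problem.
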